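# A Short Convergence Proof for Robust Allocation of Testing Resources in Series Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heydari and Sullivan proposed a cutting-plane algorithm for allocating test time in a series system whose AMSAA growth parameters lie in a budgeted uncertainty set. They proved that it finds an $\epsilon$-optimal allocation in finitely many iterations. We give a short, self-contained proof of this theorem in their setting, where the feasible region is bounded and initial testing times are at least one. The exactness of the dynamic programming step follows from one perturbation of a worst-case scenario of largest norm. Termination follows from a scaling inequality and the pigeonhole principle, with a bound that depends only on $\epsilon$ and the ranges of the testing times. Separately, when every parameter interval lies within $\lambda>0$, $0<\beta<1$, we show that $1+(2\kappa+1)/\epsilon$ iterations suffice, where $\kappa$ is the maximum of explicit constants attached to the individual subsystems.

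## 1 Introduction

Developmental testing makes a system more reliable by exposing design faults that can then be corrected. When several subsystems compete for a testing budget and their rates of improvement are poorly known, it is natural to seek the test plan with the best worst-case reliability. Heydari and Sullivan [8] formulated this problem and solved it for series systems by a cutting-plane algorithm whose cuts come from a dynamic program. In this paper, we simplify the proof of their main result [8, Theorem 7], which states that the algorithm returns an $\epsilon$-optimal plan after finitely many iterations.

The underlying growth model is the AMSAA model of Crow [5], which builds on observations of Duane [6]. Coit [4] used it to allocate test time in a series system. The robust formulation in [8] adds an uncertainty budget of the kind studied by Bertsimas and Sim [2].

A proof of the theorem has two tasks. The first is to show that the dynamic program solves a nonconvex separation problem exactly. In [8], this takes five theorems and a corollary, centered on an exchange argument with three cases. The second is to show that the algorithm stops. For this, [8] uses a grid of testing times together with two results imported from an earlier paper, a uniform continuity statement and an error bound for products of reliabilities.

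Shorter treatments of the second task are available from the general theory of cutting planes, which goes back to Kelley [9] and Blankenship and Falk [3]. One can pass to a convergent subsequence and use uniform continuity (see [7, Lemma 2] for a concise account). Alternatively, one can follow Mutapcic and Boyd [10, Section 5.2] in combining a Lipschitz constant with a packing argument. These are the simplest termination proofs we know. Both take the separation routine as given, so they do not address the first task.

Our proof handles both tasks without quoting any of these results. For the first, we keep the exchange move of [8], which is related to pipage rounding [1], but apply it to a worst-case scenario of largest norm. This standard tie-breaking device removes the cases, the auxiliary optimization models and the repeated exchanges.

For the second task, we keep the classical principle that the algorithm must stop when it nearly repeats an iterate. Our observation is that a relative error $\epsilon$ in the testing times costs less than $\epsilon$ in reliability, whatever the parameters and the number of subsystems. On a geometric grid, as used for example in [12], termination then reduces to one chain of inequalities. This step is comparable in length to the compactness argument, but it uses no subsequence, modulus of continuity or volume estimate, and it gives an explicit bound.

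Section 2 defines the problem, and Section 3 contains the entire proof. Section 4, which is not needed for that proof, gives an $O(1/\epsilon)$ iteration bound when the parameter intervals avoid $\lambda=0$ and $\beta\in\{0,1\}$. Section 5 concludes.

## 2 Background and Problem Definition

We use the model of [8]. A system consists of $N$ independent subsystems in series, and subsystem $\ell$ is tested for a total time $\tau_\ell$. With $V$ resources and initial testing times $\tau^0$, the feasible plans form the set

$$
X=\Big\{\tau\in\mathbb R^N \;\Big|\; \sum_{\ell=1}^N c_v^\ell\tau_\ell\le b_v,\ v=1,\dots,V;\ \ \tau\ge\tau^0\Big\}. \tag{1}
$$

Given a budget $0\le\Phi\le 2N$, a *scenario* is an element $\gamma=(\gamma^L,\gamma^B)$ of

$$
U_\Phi=\Big\{\gamma\in[0,1]^{2N}\;\Big|\;\sum_{\ell=1}^N(\gamma^L_\ell+\gamma^B_\ell)\le\Phi\Big\}. \tag{2}
$$

It determines the AMSAA parameters $\lambda_\ell=\bar\lambda_\ell+\sigma^L_\ell\gamma^L_\ell$ and $\beta_\ell=\bar\beta_\ell+\sigma^B_\ell\gamma^B_\ell$. The reliability of the system over a mission of length $t>0$ is

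$$
R(\tau,\gamma)=e^{-H(\tau,\gamma)},\qquad H(\tau,\gamma)=\sum_{\ell=1}^N h_\ell,\qquad h_\ell=t\lambda_\ell\beta_\ell\tau_\ell^{\beta_\ell-1}. \tag{3}
$$

The robust allocation problem is

$$
R^*=\max_{\tau\in X}\ \min_{\gamma\in U_\Phi}R(\tau,\gamma). \tag{4}
$$

The inner minimum is the *robust objective value* of $\tau$. A feasible plan is *$\epsilon$-optimal* if this value is within $\epsilon$ of $R^*$.

Our assumptions are those of [8]:

- The numbers $\bar\lambda_\ell,\sigma^L_\ell,\bar\beta_\ell,\sigma^B_\ell$ are nonnegative, and $\bar\beta_\ell+\sigma^B_\ell\le1$.
- The initial testing times satisfy $\tau^0_\ell\ge1$.
- The set $X$ is nonempty and bounded, as is implicit in [8, Lemma 1].

We write $T_\ell=\max_{\tau\in X}\tau_\ell$. The budget $\Phi$ need not be an integer.

## 3 Solution Method for Series Systems

We begin with the separation problem. For fixed $\tau\in X$, a worst-case scenario is an optimal solution of

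$$
\max\{H(\tau,\gamma)\mid\gamma\in U_\Phi\}. \tag{5}
$$

The following result contains the integrality property [8, Theorem 2].

**Theorem 1.** *Model (5) has an optimal solution whose coordinates sum to $\Phi$ and whose noninteger coordinates, if any, all belong to one subsystem.*

**Proof.** Because $\ln\tau_\ell\ge0$, the function $h_\ell=(t/\tau_\ell)\lambda_\ell\beta_\ell e^{\beta_\ell\ln\tau_\ell}$ is a power series in $(\gamma^L_\ell,\gamma^B_\ell)$ with nonnegative coefficients. It is therefore nondecreasing and convex in each coordinate.

From the compact set of optimal solutions, choose $\gamma$ of largest Euclidean norm. Its coordinates sum to $\Phi$, since otherwise one could be raised without decreasing $H$.

Suppose that two coordinates $i,j$ in different subsystems are noninteger. For small $\delta>0$, both points $\gamma\pm\delta(e_i-e_j)$ are feasible, where $e_i,e_j$ are the unit vectors. The two coordinates enter different summands of $H$, so $H$ is convex on the segment joining these points. Its midpoint is optimal, so both endpoints are optimal. Their squared norms average $\|\gamma\|^2+2\delta^2$, contradicting the choice of $\gamma$. $\square$

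We now describe the dynamic program of [8]. For $0\le z\le2$, let $w_\ell(z)$ be the maximum of $h_\ell$ over $(\gamma^L_\ell,\gamma^B_\ell)=(x,z-x)$, where $\max\{0,z-1\}\le x\le\min\{1,z\}$. On this interval,

$$
\frac{dh_\ell}{dx}=t\tau_\ell^{\beta_\ell-1}\Big[\sigma^L_\ell\beta_\ell-\sigma^B_\ell\lambda_\ell(1+\beta_\ell\ln\tau_\ell)\Big]. \tag{6}
$$

The bracket is a polynomial of degree at most two in $x$. Thus $w_\ell(z)$ and a maximizer are found by comparing the endpoints and at most two roots. (If the bracket vanishes identically, an endpoint suffices.)

Let $\alpha=\Phi-\lfloor\Phi\rfloor$. The *states* are the numbers $\phi\in[0,\Phi]$ with fractional part $0$ or $\alpha$. The *moves* from state $\phi$ are

$$
Z(\phi)=\begin{cases}\{0,1,2\}\cap[0,\phi]&\text{if $\phi$ is an integer},\\ \{0,\alpha,1,1+\alpha,2\}\cap[0,\phi]&\text{otherwise},\end{cases}
$$

and the recursion is

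$$
q_0(\phi)=0,\qquad q_\ell(\phi)=\max_{z\in Z(\phi)}\{w_\ell(z)+q_{\ell-1}(\phi-z)\},\quad \ell=1,\dots,N. \tag{7}
$$

Up to sign, this is [8, Equations (30)–(31)], with the state $0$ and the move $1+\alpha$ made explicit. That move appears in [8, Theorem 5] but not in the displayed recursion. It is needed, for instance, when $N=1$ and $\Phi=3/2$.

**Theorem 2.** *The optimal value of Model (5) is $q_N(\Phi)$, and backtracking through (7) yields an optimal scenario.*

**Proof.** By (7), $q_N(\Phi)$ is the maximum of $\sum_\ell w_\ell(z_\ell)$ over sequences of moves $z_N,\dots,z_1$ starting from $\Phi$. Each such sequence spends at most $\Phi$, so the corresponding subsystem maximizers form a feasible scenario of that value.

Conversely, take $\gamma$ from Theorem 1 and put $z_\ell=\gamma^L_\ell+\gamma^B_\ell$. These numbers sum to $\Phi$, and at most one is noninteger. If there is one, its fractional part is $\alpha$, and the state remains noninteger until it is spent. Hence they form a sequence of moves, and $q_N(\Phi)\ge\sum_\ell w_\ell(z_\ell)\ge H(\tau,\gamma)$. $\square$

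Algorithm 1 is the cutting-plane algorithm of [8], with its iterations indexed. Ties may be broken arbitrarily. Step 2 is a convex problem after taking logarithms, since each $h_\ell$ is convex in $\tau_\ell$.

> **Algorithm 1** (cutting plane with tolerance $\epsilon>0$).
>
> 1. Choose a finite nonempty set $D_1\subseteq U_\Phi$. Set $LB_0=0$ and $k=1$.
> 2. Compute $UB_k=\max_{\tau\in X}\min_{\gamma\in D_k}R(\tau,\gamma)$ and a maximizer $\tau^k$.
> 3. Apply the dynamic program (7) at $\tau^k$ to obtain a scenario $\gamma^k$.
> 4. Set $LB_k=\max\{LB_{k-1},R(\tau^k,\gamma^k)\}$. If $LB_k>LB_{k-1}$, set $\tau^*=\tau^k$.
> 5. If $UB_k-LB_k<\epsilon$, return $\tau^*$.
> 6. Set $D_{k+1}=D_k\cup\{\gamma^k\}$, increase $k$ by one, and go to Step 2.

We can now prove the main theorem, [8, Theorem 7], with an explicit iteration count.

**Theorem 3.** *Under the assumptions of Section 2, for every $\epsilon>0$, Algorithm 1 returns an $\epsilon$-optimal plan within $K+1$ iterations, where*

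$$
K=\prod_{\ell=1}^N\Big(1+\big\lfloor\log_{1+\epsilon}(T_\ell/\tau^0_\ell)\big\rfloor\Big).
$$

**Proof.** By Theorem 2, $LB_k$ is the robust objective value of the current $\tau^*$. Also $UB_k\ge R^*$, because $D_k\subseteq U_\Phi$. Any returned plan is therefore $\epsilon$-optimal.

Label each plan $\tau\in X$ by the $N$ integers $\lfloor\log_{1+\epsilon}(\tau_\ell/\tau^0_\ell)\rfloor$. There are at most $K$ labels, so it suffices to show that the algorithm stops when a label repeats.

Let $\tau^j$ and $\tau^k$ have the same label, with $j<k$. Then $\tau^k_\ell\le(1+\epsilon)\tau^j_\ell$ for every $\ell$. Since $0\le1-\beta_\ell\le1$, this gives $(\tau^j_\ell)^{\beta_\ell-1}\le(1+\epsilon)(\tau^k_\ell)^{\beta_\ell-1}$, and hence $H(\tau^j,\gamma)\le(1+\epsilon)H(\tau^k,\gamma)$ in every scenario. Therefore

$$
LB_k\ \ge\ R(\tau^j,\gamma^j)\ \ge\ R(\tau^k,\gamma^j)^{1+\epsilon}\ \ge\ UB_k^{\,1+\epsilon}\ >\ UB_k-\epsilon. \tag{8}
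$$

The third inequality holds because $\gamma^j\in D_k$. The last follows from Bernoulli's inequality, which gives $u^{1+\epsilon}\ge u-\epsilon(1-u)>u-\epsilon$ for $u>0$. Thus the algorithm stops at iteration $k$. $\square$

The assumption $\tau^0_\ell\ge1$ entered only through Theorem 1. If Step 3 is replaced by any exact method for Model (5), Theorem 3 and its proof hold for all positive initial testing times. This recovers the extension noted at the end of [8, Section 3].

## 4 Iteration Complexity of the Cutting-Plane Algorithm

The bound in Theorem 3 does not involve $t$, $\Phi$ or the growth parameters. Like the bounds in [8, 10], however, it is exponential in $N$. In this section, we remove the exponential dependence under the additional assumption

$$
\bar\lambda_\ell>0,\qquad 0<\bar\beta_\ell\le\bar\beta_\ell+\sigma^B_\ell<1,\qquad\ell=1,\dots,N. \tag{9}
$$

Bounds of order $1/\epsilon$ are known for cutting-plane methods with a strongly convex objective or regularizer; see Teo et al. [13] and Oustry and Cerulli [11]. Those analyses use duality and linear cuts. Here the curvature lies in the cuts themselves, and we exploit it through the arithmetic–geometric mean inequality.

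Let $g_k=UB_k-LB_k\in[0,1]$, and define

$$
\kappa=\max_{\ell=1,\dots,N}\Big(1+\frac{\sigma^L_\ell}{\bar\lambda_\ell}\Big)\Big(1+\frac{\sigma^B_\ell}{\bar\beta_\ell}\Big)\Big(\frac{1-\bar\beta_\ell}{1-\bar\beta_\ell-\sigma^B_\ell}\Big)^2\,T_\ell^{\sigma^B_\ell}. \tag{10}
$$

**Lemma 1.** *Suppose that (9) holds. If Algorithm 1 performs iteration $k+1$, then $g_{k+1}^2\le2\kappa(g_k-g_{k+1})$.*

**Proof.** Let $\psi(\tau,\gamma)=(\sqrt{h_1},\dots,\sqrt{h_N})$, so that $H=\|\psi\|^2$. The derivative

$$
\frac{\partial\sqrt{h_\ell}}{\partial\tau_\ell}=-\frac{1-\beta_\ell}{2}\sqrt{t\lambda_\ell\beta_\ell}\;\tau_\ell^{(\beta_\ell-3)/2}
$$

is negative. For $1\le\tau_\ell\le T_\ell$, changing the scenario multiplies it by at most $\sqrt\kappa$. Integrating in each coordinate gives

$$
\|\psi(\tau,\gamma')-\psi(\tau',\gamma')\|\le\sqrt\kappa\,\|\psi(\tau,\gamma)-\psi(\tau',\gamma)\| \tag{11}
$$

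for all $\tau,\tau'\in X$ and $\gamma,\gamma'\in U_\Phi$.

Put $y_k=-\ln UB_k=\min_{\tau\in X}\max_{\gamma\in D_k}H(\tau,\gamma)$ and $d=y_{k+1}-y_k\ge0$. The midpoint $m=(\tau^k+\tau^{k+1})/2$ lies in $X$, so some $\gamma\in D_k$ has $H(m,\gamma)\ge y_k$. Since $m_\ell\ge(\tau^k_\ell\tau^{k+1}_\ell)^{1/2}$ and $\beta_\ell<1$,

$$
y_k\le H(m,\gamma)\le\big\langle\psi(\tau^k,\gamma),\psi(\tau^{k+1},\gamma)\big\rangle.
$$

Because $\gamma\in D_k\subseteq D_{k+1}$, the two vectors on the right have squared norms at most $y_k$ and $y_{k+1}$. Their squared distance is thus at most $y_k+y_{k+1}-2y_k=d$.

Now apply (11) with $\gamma'=\gamma^k\in D_{k+1}$. By the triangle inequality,

$$
\|\psi(\tau^k,\gamma^k)\|\le\|\psi(\tau^{k+1},\gamma^k)\|+\sqrt{\kappa d}\le a+\sqrt{\kappa d},\qquad a=\sqrt{y_{k+1}}.
$$

We have $UB_{k+1}=e^{-a^2}$ and $LB_{k+1}\ge R(\tau^k,\gamma^k)\ge e^{-(a+\sqrt{\kappa d})^2}$. Using $xe^{-x^2/2}\le e^{-1/2}$, we obtain

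$$
g_{k+1}\le\int_a^{a+\sqrt{\kappa d}}2xe^{-x^2}\,dx\le\frac{2}{\sqrt e}\,e^{-a^2/2}\sqrt{\kappa d}.
$$

Squaring, and using $4/e<2$ and $d\le e^d-1$, gives

$$
g_{k+1}^2\le2\kappa\,UB_{k+1}(e^d-1)=2\kappa(UB_k-UB_{k+1}).
$$

The result follows because $LB_{k+1}\ge LB_k$. $\square$

**Theorem 4.** *Under the assumptions of Section 2 and (9), Algorithm 1 returns an $\epsilon$-optimal plan within $1+\lfloor(2\kappa+1)/\epsilon\rfloor$ iterations.*

**Proof.** If $g_{k+1}>0$, Lemma 1 gives

$$
\frac1{g_k}\le\frac{2\kappa}{g_{k+1}(2\kappa+g_{k+1})}=\frac1{g_{k+1}}-\frac1{2\kappa+g_{k+1}}\le\frac1{g_{k+1}}-\frac1{2\kappa+1}.
$$

Since $g_1\le1$, induction yields $g_k\le(2\kappa+1)/k$ at every iteration performed. The stopping test therefore holds once $k>(2\kappa+1)/\epsilon$, and the returned plan is $\epsilon$-optimal by Theorem 3. $\square$

## 5 Conclusion

We have reproved the convergence theorem of Heydari and Sullivan for series systems, including the exactness of its separation step for integer and noninteger budgets. The proof uses two features of the AMSAA failure rate. Monotonicity and convexity in each uncertain parameter confine the fractional coordinates of some worst-case scenario to one subsystem. The fact that the rate falls no faster than the reciprocal of testing time forces the algorithm to stop when a label repeats. Under the additional assumption (9), curvature in the testing times gives an $O(\kappa/\epsilon)$ iteration bound.

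We have not treated the series-parallel algorithm of [8], whose convergence is only sketched there. Its outer approximation is nonconvex, and Section 4 does not apply to it. Future research could seek a polynomial iteration bound in that setting, or determine whether the dependence on $\kappa$ in Theorem 4 is necessary.
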